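\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\ind{\mathbf{1}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}

\begin{document}

\title{Massart's Inequality for Empirical Distributions with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor rules, kernel smoothers and random forests learn a conditional distribution by giving unequal weights to the observed responses. With equal weights, the uniform error obeys the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's optimal constants. With unequal weights, the available bounds lose either in the exponent or in the prefactor. We prove that nothing is lost at any confidence level of at least $90\%$: for every sample size, every nonnegative weight vector $w$ and every $\delta\le0.1$, the uniform error exceeds $\|w\|_2\sqrt{\log(2/\delta)/2}$ with probability at most $\delta$. No weight has to be small. For $\delta>0.1$ we obtain a weaker statement, in which the largest weight is counted twice in $\|w\|_2^2$. The proofs write the deviation probability as the Laplace transform of a passage time and study the weights that would be least favorable.
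\end{abstract}

\section{Introduction}

Many learning methods return a whole predictive distribution, from which quantiles, prediction intervals or survival curves are then read. A common construction puts a weight $w_i\ge0$ on each training response, according to how close its covariate is to the query point. It goes back to the local averaging rules of \cite{Stone}, and it underlies the conditional Kaplan--Meier estimator \cite{Beran} and quantile regression forests \cite{Meinshausen}. Finite-sample guarantees for these methods require a bound on the uniform error of a weighted empirical distribution function.

For equal weights, the theory is complete. The inequality of \cite{DKW} bounds by $Ce^{-2n\varepsilon^2}$ the probability that the uniform error exceeds $\varepsilon$. Following a conjecture in \cite{BM}, Massart \cite{Massart} showed that $C=2$ is valid and optimal, and Reeve \cite{Reeve} recently gave a short martingale proof that covers the one-sided bound at all levels. For general weights, Hoeffding's inequality \cite{Hoeffding} gives the bound $2\exp(-2\varepsilon^2/\|w\|_2^2)$ at any single point, so one may ask whether uniformity is again free. Sub-Gaussian bounds with a smaller exponent are classical \cite{MZ,SW}. In the learning literature, Chen \cite{Chen} proved the bound
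\begin{equation}\label{chen}
\frac6\varepsilon\exp\Big(-\frac{2\varepsilon^2}{9\|w\|_2^2}\Big)
\end{equation}
for weights summing to one, in order to analyze kernel survival estimators. The exponent $2$ can be recovered by discretization, at the price of an unbounded prefactor, or by bounded differences, at the price of a shift in $\varepsilon$. The sharp proofs do not carry over, because they use the fact that the empirical distribution function at a point is determined by a count. To our knowledge, Massart's constants were not available for arbitrary weights at any confidence level.\\

Here, we establish them for all weights and all confidence levels of at least $90\%$. The first ingredient is an exact formula for the deviation probability in terms of independent exponential variables. It is a variant of the ballot formulas of Tak\'acs \cite{Takacs} and of the link between exchangeable bridges, random trees and the birthday problem \cite{CP,AMP}, and we prove it directly. The second is an exponential tilt carried out by monotone coordinate maps, in the manner of Talagrand's proof of the transportation inequality \cite{Talagrand}. Our maps depend on a random time, and the resulting Jacobian measures the price of uniformity. The third is a variational argument. If the inequality failed, some weight vector would violate it the most, and the first-order conditions at that vector force the Jacobian term to be smaller than the slack in Hoeffding's lemma.\\

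The paper is organized as follows. Subsection \ref{sec:model} sets the notation. Subsection \ref{sec:dev} contains the exact formula, the change of variables and a first inequality, valid at all levels. The sharp inequality is obtained in Section \ref{sec:extremal} and applied to local averaging in Section \ref{sec:appl}. Section \ref{sec:disc} states what remains open. All proofs are collected in the appendix.

\section{Weighted Empirical Distributions}

In this section, we reduce the deviation probability to a passage time and derive a first bound from this reduction.

\subsection{Model and Estimators}\label{sec:model}

\noindent{\bf Assumption $(\mathcal W)$.} The real random variables $Y_1,\dots,Y_n$ are independent with a common distribution function $F$, and $w\in[0,\infty)^n$ is a nonzero deterministic vector.\\

\noindent We consider the deviations
\[
D^\pm:=\sup_{y\in\mathbb R}\ \pm\sum_{i=1}^nw_i\big(\ind_{\{Y_i\le y\}}-F(y)\big),\qquad D:=\max(D^+,D^-).
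\]
When the weights sum to one, $D$ is the uniform error of the weighted empirical distribution function.

We also need an auxiliary model. A \emph{configuration} is a triple $(\varepsilon,w,a)$ with $\varepsilon>0$, $w\in[0,\infty)^n$ and $a\ge0$. Its variance is $s:=a+\|w\|_2^2$. The parameter $a$ plays the role of infinitely many infinitesimal weights. Given independent standard exponential variables $E_1,\dots,E_n$, put
\begin{gather*}
H(t):=\frac{at}2+\sum_{i=1}^n\Big(w_i-\frac{E_i}t\Big)_+,\qquad T:=\inf\{t>0:H(t)\ge\varepsilon\},\\
V(\varepsilon,w,a):=\E[e^{-\varepsilon T}].
\end{gather*}
Write $w_A:=\sum_{i\in A}w_i$. Then $T$ is the minimum, over the sets $A$, of the positive root of $at^2/2+(w_A-\varepsilon)t=\sum_{i\in A}E_i$, taken as $+\infty$ when there is none. Hence $T$ and $V$ are continuous in the configuration. Moreover,
\begin{equation}\label{scale}
V(c\varepsilon,cw,c^2a)=V(\varepsilon,w,a),\qquad c>0.
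\end{equation}
When $V>0$, the time $T$ is almost surely finite, and we define
\begin{gather*}
A:=\{i:E_i<w_iT\},\qquad g_i:=E_i/T,\\
G:=\frac{aT}2+\sum_{i\in A}g_i=aT+w_A-\varepsilon,\qquad B:=\frac{\varepsilon T}G.
\end{gather*}
Differentiating $H(T)=\varepsilon$ shows that almost surely
\begin{equation}\label{dT}
\frac{\partial T}{\partial E_i}=\frac{\ind_{\{i\in A\}}}G,\qquad
\frac{\partial T}{\partial w_i}=-\frac{T\ind_{\{i\in A\}}}G,\qquad
\frac{\partial T}{\partial a}=-\frac{T^2}{2G}.
\end{equation}
Finally, $\E_*$ denotes the expectation under the probability measure $V^{-1}e^{-\varepsilon T}d\PP$, and $\bar t:=\E_*[T]$. Note that
\begin{equation}\label{expmom}
\E_*[e^{\varepsilon T}]=1/V.
\end{equation}

\subsection{Deviation Properties}\label{sec:dev}

The two models are connected by the following lemma.

\begin{lemma}\label{lem:rep}
Under $(\mathcal W)$, we have $\PP(D^\pm>\varepsilon)\le V(\varepsilon,w,0)$ for every $\varepsilon>0$, with equality when $F$ is uniform.
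\end{lemma}

We next tilt each term of $H$. Fix $\beta>0$, write $\theta:=t+\beta$, and define for a scalar weight $w$
\begin{equation}\label{kappa}
\kappa(t,w):=\log\E\big[e^{\beta(w-E_1/t)_+}\big]=\log\frac{\beta e^{-tw}+te^{\beta w}}{\theta}\le\frac{\theta^2w^2}8.
\end{equation}
The inequality is Hoeffding's lemma for a centered variable with values $-t$ and $\beta$. The function $\kappa$ increases with $w$. It is concave in $t$, because $e^\kappa=1+\int_0^w\beta e^{\beta h}(1-e^{-t(w-h)})dh$ is. For $0<g\le w$, set
\begin{gather*}
m_1(g):=\frac{e^{\theta g}-1}\theta,\qquad m_2(g):=\frac{e^{\theta g}-1-\theta g}{\theta^2},\qquad \xi:=t\,\partial_t\kappa=\frac{\beta t\,m_2(w)}{1+t\,m_1(w)},\\
v(t,w,g):=g+\beta m_2(g)-\xi m_1(g).
\end{gather*}

\begin{proposition}\label{prop:tilt}
We have $v/g\ge1-\xi\ge e^{-\kappa}$. For a configuration with $V>0$, put $v_i:=v(T,w_i,g_i)$ and $J:=\big(aT/2+\sum_{i\in A}v_i\big)/G$. Then
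\[
\log V\le-\varepsilon(\bar t+\beta)+\frac{a\beta\bar t}2+\sum_{i=1}^n\kappa(\bar t,w_i)-\E_*[\log J].
\]
\end{proposition}

Without the last term, this would be the Chernoff bound at a single point. Since $J$ is an average of the ratios $v_i/g_i$ and of $1$, that term costs no more than one further copy of the largest weight.

\begin{theorem}\label{thm:all}
Under $(\mathcal W)$, for every $\varepsilon>0$,
\[
\PP(D^\pm>\varepsilon)\le\exp\Big(-\frac{2\varepsilon^2}{\|w\|_2^2+\|w\|_\infty^2}\Big).
\]
\end{theorem}

For fixed weights, the ratio between this bound and Hoeffding's grows exponentially in $\varepsilon^2$. The next section removes the term $\|w\|_\infty^2$.

\section{Least Favorable Weights}\label{sec:extremal}

From now on, $p:=2.99$, which is slightly less than $\log20$. For a configuration with $a>0$, we write
\[
f:=\frac a{2\varepsilon},\qquad\eta:=1-\bar t,\qquad\gamma:=\E_*[BT].
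\]
In this case $T\le1/f$ and $B\le1/f$, so (\ref{dT}) and dominated convergence give
\begin{equation}\label{dV}
\frac{\partial\log V}{\partial w_i}=\E_*[B\ind_{\{i\in A\}}],\qquad\frac{\partial\log V}{\partial a}=\frac\gamma2.
\end{equation}
Suppose that all the weights are lowered at unit speed, while $a$ is raised so as to keep $s$ fixed. The derivative of $\log V$ is then
\[
S:=\E_*\Big[B\Big(T\sum_{i=1}^nw_i-|A|\Big)\Big].
\]
An integration by parts bounds this quantity from below.

\begin{lemma}\label{lem:S}
Assume that all the weights are positive, that $\varepsilon\ge p$ and that $0<f\le1$. Then
\[
S\ge f\varepsilon\Big\{\gamma-1+\frac\eta2-\frac3{2p}\big(\E_*[e^{p(T-1)}]-1\big)\Big\}+\frac{\E_*[\Phi]}f,
\]
where the random variable $\Phi$ is defined in (\ref{Phi}). It satisfies $\Phi\ge-0.28f^2$ in all cases, $\Phi\ge-0.15f^2$ if $f\le0.53$, and $\Phi>0$ if $f\le0.42$.
\end{lemma}

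At a least favorable configuration, this deformation cannot increase $V$. It follows that a substantial part of the variance lies in $a$, and that the weights are bounded.

\begin{proposition}\label{prop:extremal}
Suppose that $V(\varepsilon_0,w^0,0)>e^{-I_0}$ for some $(\varepsilon_0,w^0)$ with $I_0:=2\varepsilon_0^2/\|w^0\|_2^2\ge\log20$. Then there is a configuration, with at least one weight and with all weights positive, such that
\[
\varepsilon\ge p,\qquad s<2\varepsilon,\qquad V>e^{-\varepsilon},\qquad0<\eta<1,\qquad\E_*[B\ind_{\{i\in A\}}]=\gamma w_i.
\]
Moreover, $1+\eta$, $\gamma(1+\eta)$ and all the $w_i$ are at most $\mu$, where either $f>0.42$ and $\mu=1.101$, or $f>0.53$ and $\mu=1.19$.
\end{proposition}

In this range, the Jacobian term can be estimated more finely than in Theorem \ref{thm:all}.

\begin{lemma}\label{lem:loss}
If $\beta w\le1.42$, then for all $t>0$ and $0<g\le w$,
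\[
g\log\frac g{v(t,w,g)}\le\frac{1.26}{12.3}\,\beta w^3t.
\]
\end{lemma}

Together with the identity $\E_*[B\ind_{\{i\in A\}}]=\gamma w_i$, this makes the Jacobian term of order $\sum_iw_i^4/\varepsilon$. The slack in (\ref{kappa}) is of order $\sum_iw_i^4$, and comparing the two gives our main result.

\begin{theorem}\label{thm:main}
Assume $(\mathcal W)$. If $2\varepsilon^2/\|w\|_2^2\ge\log20$, then
\[
\PP(D^\pm>\varepsilon)\le\exp\big(-2\varepsilon^2/\|w\|_2^2\big).
\]
In particular, for every $0<\delta\le0.1$,
\[
\PP\Big(D>\|w\|_2\sqrt{\tfrac12\log(2/\delta)}\Big)\le\delta.
\]
\end{theorem}

\begin{remark}
With equal weights and continuous $F$, the Kolmogorov--Smirnov limit laws (see \cite{SW}) give $\PP(D^+>\lambda\|w\|_2)\to e^{-2\lambda^2}$ and $\PP(D>\lambda\|w\|_2)\to2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}$. Hence, for every $\lambda$ with $2\lambda^2\ge\log20$, the supremum of the one-sided probability over all $n$, $F$ and $w$ is exactly $e^{-2\lambda^2}$. In the two-sided bound, neither the exponent nor the prefactor $2$ can be improved.
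\end{remark}

\section{Application to Local Averaging}\label{sec:appl}

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair whose conditional distribution function is $F(\cdot|x)$. Fix a query point $x$ and nonnegative weights that sum to one and depend only on the covariates. This covers weighted nearest neighbors and nonnegative kernels, as well as forests whose trees are grown on a separate sample. Define
\[
\widehat F(y|x):=\sum_{i=1}^nw_i\ind_{\{Y_i\le y\}},\qquad b:=\max_{i:w_i>0}\ \sup_y|F(y|X_i)-F(y|x)|.
\]

\begin{corollary}\label{cor}
Let $0<\delta\le0.1$. Conditionally on the covariates, with probability at least $1-\delta$,
\[
\sup_y\big|\widehat F(y|x)-F(y|x)\big|\le b+\|w\|_2\sqrt{\tfrac12\log(2/\delta)}.
\]
\end{corollary}

The stochastic term is Massart's bound at the effective sample size $\|w\|_2^{-2}$. For an effective sample size of $1000$ and $\delta=0.05$, it equals $0.043$, whereas (\ref{chen}) gives about $0.17$.

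\section{Discussion and Perspectives}\label{sec:disc}

We have shown that Massart's confidence band is valid for arbitrary nonnegative weights at all the usual levels. For $0.1<\delta<1$ we do not prove the sharp bound, and only Theorem \ref{thm:all} applies. We expect the restriction to be technical: our bound on the Jacobian term carries a factor $1/\varepsilon$, and (\ref{expmom}) controls $T$ less well when $\varepsilon$ is small. Signed weights, which arise in local polynomial regression, are outside the scope of Lemma \ref{lem:rep} and would call for another argument.

\appendix
\section{Supplementary Material: Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:rep}.}\\
By the quantile transformation and the symmetry $u\mapsto1-u$, it suffices to treat $D^+$ for uniform $F$. Let $W:=\sum_iw_i$. Both sides vanish if $W\le\varepsilon$, so assume $W>\varepsilon$. For $L\ge W-\varepsilon$, let $x_1,\dots,x_n$ be independent and uniform on $[0,L]$. For a set $C$ of indices, let
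\[
\mathcal E_C:=\Big\{\exists y\ge0:\ \sum_{i\in C}w_i\ind_{\{x_i\le y\}}>y+\varepsilon\Big\}.
\]
We prove that $\PP(\mathcal E_{\{1,\dots,n\}})=\E[e^{-(L-W+\varepsilon)T}]$, where $a=0$. The lemma is the case $L=W$.

By M\"obius inversion, $\ind_{\mathcal E_{\{1,\dots,n\}}}=\sum_C\chi_C$ with $\chi_C:=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\ind_{\mathcal E_{C'}}$. A point $x_i\ge w_C-\varepsilon$ plays no role in any $\mathcal E_{C'}$ with $C'\subseteq C$. So $\chi_C$ vanishes unless $x_i<w_C-\varepsilon$ for all $i\in C$. The left side therefore equals $\sum_Cc'_CL^{-|C|}$, where $c'_C$ depends only on $\varepsilon$ and $(w_i)_{i\in C}$, and is zero if $w_C\le\varepsilon$.

For $w_C>\varepsilon$, let $T_C:=\sum_{i\in C}E_i/(w_C-\varepsilon)$. The event $A=C$ means that $E_i<w_iT_C$ for $i\in C$ and $E_j\ge w_jT_C$ for $j\notin C$, and then $T=T_C$. Integrating out the $E_j$ gives
\[
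\E[e^{-(L-W+\varepsilon)T}\ind_{\{A=C\}}]=\int_{\{0<E_i<w_iT_C,\ i\in C\}}e^{-LT_C}\prod_{i\in C}dE_i=c_CL^{-|C|}
\]
by homogeneity. Again $c_C$ depends only on $\varepsilon$ and $(w_i)_{i\in C}$. We put $c_C:=0$ if $w_C\le\varepsilon$, since $A=C$ is then impossible.

Both sides equal $1$ at $L=W-\varepsilon$. Applying this to each subfamily $C_0$ with $w_{C_0}>\varepsilon$ gives $\sum_{C\subseteq C_0}(c_C-c'_C)(w_{C_0}-\varepsilon)^{-|C|}=0$. By induction on $|C_0|$, all the coefficients agree.\hfill$\Box$\\

\noindent\textbf{Proof of Proposition \ref{prop:tilt}.}\\
We use $m_1(g)=g+\theta m_2(g)$ and $e^\kappa=e^{-tw}(1+tm_1(w))$. The first identity gives $\theta\xi<\beta$, and so
\[
v=(1-\xi)g+(\beta-\theta\xi)m_2(g)\ge(1-\xi)g.
\]
Since $m_2(w)$ increases with $\theta$ and $\theta\ge t$, we have $t^2m_2(w)\ge e^{tw}-1-tw$. Hence
\[
1-\xi=\frac{1+tw+t^2m_2(w)}{1+tm_1(w)}\ge e^{-\kappa}.
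\]
Now consider the distribution functions
\[
F_i(t,x):=\int_0^x\exp\big(-y+\beta(w_i-y/t)_+-\kappa(t,w_i)\big)dy.
\]
At $x=tg$ with $g<w_i$, a direct differentiation gives
\begin{equation}\label{ratio}
\frac{\partial_tF_i}{\partial_xF_i}=\int_0^g(\beta y-\xi)e^{\theta(g-y)}dy=v(t,w_i,g)-g.
\end{equation}
We claim that the map $\Psi(E):=(F_i(T,E_i))_{i\le n}$, with values in $(0,1)^n$, is injective. Fix $u\in(0,1)^n$, let $x_i(t)$ solve $F_i(t,x_i(t))=u_i$, and put $h_i(t):=(w_i-x_i(t)/t)_+$. This function is continuous. By (\ref{ratio}), its derivative is $v/t>0$ wherever it is positive. So $at/2+\sum_ih_i(t)$ takes the value $\varepsilon$ at most once. If $\Psi(E)=u$, it takes that value at $T$. This determines $T$, and then $E_i=x_i(T)$.

The map $\Psi$ is smooth on an open set of full measure. By (\ref{dT}), its differential is a rank-one perturbation of a diagonal matrix, with determinant
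\[
\prod_i\partial_xF_i\cdot\Big(1+\sum_{i\in A}\frac{v_i-g_i}G\Big)=e^{-\sum_iE_i}\exp\Big(\beta\big(\varepsilon-\tfrac{aT}2\big)-\sum_i\kappa(T,w_i)\Big)J.
\]
The image has volume at most one, so
\[
1\ge V\,\E_*\Big[\exp\Big(\varepsilon T+\beta\varepsilon-\frac{a\beta T}2-\sum_i\kappa(T,w_i)+\log J\Big)\Big].
\]
Jensen's inequality and the concavity of $\kappa$ in $t$ conclude the proof.\hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:all}.}\\
Take $a=0$ and assume $V>0$. By (\ref{scale}), we may suppose that $\|w\|_2^2+\|w\|_\infty^2=2\varepsilon$. By Lemma \ref{lem:rep}, it suffices to show $V\le e^{-\varepsilon}$. If $\bar t\ge1$, this follows from (\ref{expmom}) and Jensen's inequality. Otherwise take $\beta=2-\bar t$. We have $-\log J\le\kappa(T,\|w\|_\infty)$, so Proposition \ref{prop:tilt}, concavity and (\ref{kappa}) give
\[
\log V\le-2\varepsilon+\sum_i\kappa(\bar t,w_i)+\kappa(\bar t,\|w\|_\infty)\le-\varepsilon.\eqno\Box
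\]

\noindent\textbf{Proof of Lemma \ref{lem:S}.}\\
Put
\begin{gather*}
q:=\frac{aT}{2G}=fB,\qquad r_i:=\frac{g_i}G,\qquad R:=\sum_{i\in A}r_i=1-q,\\
k:=T(G+\varepsilon),\qquad\Theta:=\varepsilon T,\qquad\vartheta:=(1-\Theta)_+.
\end{gather*}

\noindent\textbf{Step 1: integration by parts.} For $i\in A$, let $L_i:=r_i+\vartheta q^2r_i^2$. For $j\notin A$, let $\rho_j:=w_j/(G+w_j)$. When $j$ enters $A$, the quantity $G$ jumps by $w_j$, so $q$ and the $r_i$ are multiplied by $1-\rho_j$. The new value of $L_i$ and the value of $L_j$ are then
\[
L_i^{j}:=(1-\rho_j)r_i+\vartheta(1-\rho_j)^4q^2r_i^2,\qquad L_j^{j}:=\rho_j+\vartheta(1-\rho_j)^2q^2\rho_j^2.
\]
Fix $i$ and all the variables other than $E_i$. Let $T^{(i)}$ be the passage time with the index $i$ deleted. For $E_i\ge w_iT^{(i)}$, we have $i\notin A$ and $T=T^{(i)}$. On $0<E_i<w_iT^{(i)}$, we have $i\in A$, the time $T$ increases at the rate $1/G$, and each other index enters $A$ at most once. Let a dot denote the derivative with respect to $\log T$ between these entries. Then $\dot g_i=G-g_i$ and $\dot G=2qG$, so
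\[
\dot r_i=1-r_i-2qr_i,\qquad\dot q=q(1-2q),\qquad\dot\vartheta=-\Theta\ind_{\{\Theta<1\}}.
\]
The function $\varepsilon T^2L_i\,e^{-E_i-\varepsilon T}$ tends to $0$ as $E_i\downarrow0$, because either $T\to0$ or $r_i\to0$. We write its value at the other endpoint as the integral of its derivative plus the sum of its jumps. Averaging over the other variables gives
\begin{multline}\label{ibp}
\E_*\big[\ind_{\{i\notin A\}}\varepsilon T^2L_i^i\big]\\
=\E_*\Big[B\ind_{\{i\in A\}}\Big(\dot L_i+(2-k)L_i+\sum_{j\notin A}Tw_j(L_i^j-L_i)\Big)\Big].
\end{multline}
On the left, we used that $e^{-w_iT^{(i)}}$ is the conditional probability of $i\notin A$. For the jump due to $j$, which occurs when $E_j=w_jT^{(j)}$, we changed the variable of integration from $E_j$ to $E_i$. This turns $e^{-E_j}dE_j$ into $e^{-w_jT^{(j)}}(w_j/G)dE_i$, and the exponential factor is the conditional probability of $j\notin A$. All the terms are bounded, since $a>0$.

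We sum (\ref{ibp}) over $i$ and use $\varepsilon T^2=BTw_j(1-\rho_j)/\rho_j$ for $j\notin A$. This yields
\[
S=\E_*\Big[B\sum_{i\in A}\big(Tw_i-1+\dot L_i+(2-k)L_i\big)+B\sum_{j\notin A}Tw_jK_j\Big],
\]
where
\begin{align*}
K_j&:=1-\frac{1-\rho_j}{\rho_j}L_j^j-\sum_{i\in A}(L_i-L_i^j)\\
&\ \ge\rho_j\big(1-q^2-R-4q^2R^2\big)=\rho_jqR(1-2q)^2\ge0.
\end{align*}
Since $w_A=G+\varepsilon-2qG$, the sum over $i\in A$ equals $qT(\varepsilon-G)+R(1-2q)+Z$, with
\[
Z:=2\vartheta q^2R-q^2\big(\vartheta(8q-2+k)-\dot\vartheta\big)\sum_{i\in A}r_i^2.
\]
Using $q=fB$ and $G=\varepsilon T/B$, we obtain
\begin{equation}\label{S1}
S\ge f\varepsilon\,\E_*[BT(B-T)]+\E_*\big[B\big(R(1-2q)+Z\big)\big].
\end{equation}

\noindent\textbf{Step 2: completing the square.} Let $x:=T-1$ and
\[
\Delta:=\frac3{2p}(e^{px}-1-px)-\frac{x^2(5+x)}4.
\]
Expanding both sides shows that
\[
BT(B-T)=T\Big(B-\frac{1+T}2\Big)^2+\Delta+(BT-1)-\frac x2-\frac3{2p}(e^{px}-1).
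\]
So (\ref{S1}) is the announced inequality, with $f':=f(1+T)/2$ and
\begin{equation}\label{Phi}
\Phi:=\Theta(q-f')^2+\varepsilon f^2\Delta+q\big(R(1-2q)+Z\big).
\end{equation}
The function $\Delta/x^2=\frac{3p}2\int_0^1(1-y)e^{pxy}dy-\frac{5+x}4$ is convex in $x$. At $x=-1$ its value is $0.023\ldots$ and its slope is $0.372\ldots$, and at $x=0$ its value is $0.9925$. Consequently,
\begin{equation}\label{Delta}
\Delta\ge0.37\,Tx^2\ge0,\qquad\Delta\ge0.16\,T\ \text{ if }T\le1/p,\qquad\Delta\ge0.99\,x^2\ \text{ if }T\ge1.
\end{equation}

\noindent\textbf{Step 3: lower bounds on $\Phi$.} Consider
\[
P_1:=0.2238-f/2,\qquad P_2:=0.1875-0.334f,\qquad P_3:=0.152-0.423f+0.16f^2.
\]
Each of them is positive for $f\le0.42$, at least $-0.15f^2$ for $f\le0.53$, and at least $-0.28f^2$ for all $f$. It suffices to show that $\Phi$ is positive, or at least $\min(P_1,P_2)$, or at least $\Theta P_3$ with $0<\Theta<1$.

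Suppose first that $\Theta\ge1$, so that $Z=0$. If $q<1/2$, then $\Phi>0$. Otherwise $qR(2q-1)\le(2q-1)/4$, and minimizing over $q$ gives
\[
\Phi\ge\frac14-\frac{f(1+T)}4-\frac1{16\Theta}+\varepsilon f^2\Delta.
\]
For $T\ge1$, we use $\Theta\ge p$ and $2.96f^2x^2-fx/4\ge-1/(64\cdot2.96)$ to get $\Phi\ge P_1$. For $T\le1$, we drop $\Delta$ and use $\Theta\ge\max(1,pT)$. The resulting bound is decreasing on $(0,1/p]$ and concave on $[1/p,1]$. Its values at $1/p$ and at $1$ are at least $P_2$ and $P_1$ respectively.

Suppose now that $\Theta<1$, so that $T<1/p$ and $\vartheta+\Theta=1$. Since $k=\Theta(1+fT/q)$ and $\sum_{i\in A}r_i^2\le R^2$,
\begin{align*}
q\big(R(1-2q)+Z\big)\ge{}&\vartheta qR\big[1-2q+2q^2-q^2R(8q-2)_+\big]\\
&-\Theta qR\big[2q-1+(1+\vartheta)q^2R+\vartheta fTqR\big].
\end{align*}
The first bracket is positive. This is clear for $q\le1/4$, and otherwise it equals
\[
2\Big(2q^2-\frac{5q}4-\frac18\Big)^2+\frac{60q^2-84q+31}{32}>0.
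\]
The second bracket is at most $5q/2-1+f/(16p)$, because $qR\le1/4$ and $\vartheta T\le1/(4p)$. With (\ref{Delta}), we get
\[
\Phi\ge\Theta\Big[(q-f')^2+0.16f^2-\Big(\frac{5q}8-\frac14+0.0053f\Big)_+\Big].
\]
If the positive part vanishes, then $\Phi>0$. Otherwise we use $(q-f')^2-5q/8\ge-5f'/8-25/256$ and $f'\le0.6673f$, which give $\Phi\ge\Theta P_3$.\hfill$\Box$\\

\noindent\textbf{Proof of Proposition \ref{prop:extremal}.}\\
\textbf{Step 1: existence of a maximizer.} We first show that
\begin{equation}\label{crude}
V\le(1+4\varepsilon^2/s)\,e^{-2\varepsilon^2/s}.
\end{equation}
By (\ref{scale}), we may take $s=2\varepsilon$. We have $V=\int_0^\infty\varepsilon e^{-\varepsilon t}\,\PP(H(t)\ge\varepsilon)dt$. For $t<2$ and $\beta=2-t$, (\ref{kappa}) and $\beta t\le1$ give $\E[e^{\beta H(t)}]\le e^{s/2}$. By Markov's inequality the integrand is then at most $\varepsilon e^{-\varepsilon}$. The range $t\ge2$ contributes at most $e^{-2\varepsilon}$, and (\ref{crude}) follows.

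Choose $\varsigma>1$ so close to $1$ that $I_0/\varsigma\ge p$ and $V(\varepsilon_0,w^0,0)>e^{-I_0/\varsigma}$. Put $I:=2\varepsilon^2/(\varsigma s)$, and maximize $Ve^I$ over the configurations with $n$ weights, $s>0$ and $I\ge p$. By (\ref{scale}), it is enough to consider $s=1$. There the function is continuous, and by (\ref{crude}) it tends to $0$ uniformly as $\varepsilon\to\infty$. So the maximum is attained, and it exceeds $1$.

We rescale a maximizer so that $\varsigma s=2\varepsilon$. Then $I=\varepsilon\ge p$, $s<2\varepsilon$ and $V>e^{-\varepsilon}$. We have $w\ne0$, since otherwise $V=e^{-\varsigma I}$. We delete the zero weights. By (\ref{expmom}), $\E_*[e^{\varepsilon(T-1)}]<1$, and Jensen's inequality gives
\begin{equation}\label{C4}
\E_*[e^{p(T-1)}]\le1,\qquad0<\eta<1.
\end{equation}

\noindent\textbf{Step 2: the maximizer has $a>0$.} Suppose that $a=0$. For small $h>0$, consider the weights $w_i-h$ and $a_h:=\sum_i(2w_ih-h^2)$, which leave $I$ unchanged. By (\ref{dV}), the derivative of $\log V$ in $h$ is the corresponding quantity $S_h$, to which Lemma \ref{lem:S} applies.

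As $h\downarrow0$, we have $f\to0$. The expression in braces stays bounded below, by (\ref{expmom}) and the continuity of $V$. Moreover, $\Phi/f$ is positive and at least $B(R(1-2q)+Z)$. Since $q\to0$, the latter converges almost surely to the value of $B$ at $h=0$. Fatou's lemma, applied under $\PP$, gives $\liminf S_h\ge\E_*[B]>0$. Thus $V$ is strictly increasing for small $h$, which contradicts maximality.\\

\noindent\textbf{Step 3: first-order conditions.} Variance can be moved in both directions between $w_i^2$ and $a$ without changing $I$. So (\ref{dV}) gives $\E_*[B\ind_{\{i\in A\}}]=\gamma w_i$, and hence $S=0$. Decreasing $a$ alone preserves the constraint $I\ge p$. So $\gamma/2-I/s\ge0$, and hence $\gamma\ge1$. Lemma \ref{lem:S} and (\ref{C4}) now give
\[
0<\gamma-1+\frac\eta2\le-\frac{\E_*[\Phi]}{\varepsilon f^2}.
\]
Therefore $f>0.42$. Also, $1+\eta+2(\gamma-1)\le\mu$, with $\mu=1.101$ if $f\le0.53$ and $\mu=1.19$ otherwise. This bounds both $1+\eta$ and $\gamma(1+\eta)$.

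Finally, $B(aT+w_A)=\varepsilon(T+B)$. Taking expectations gives $\gamma s=\varepsilon(\bar t+\E_*[B])$, so $\gamma w_i\le\E_*[B]\le2\gamma-\bar t$. It follows that $w_i\le2-(1-\eta)/\gamma\le\gamma+\eta\le\mu$.\hfill$\Box$\\

\noindent\textbf{Proof of Lemma \ref{lem:loss}.}\\
Put $y:=tw$ and $z:=\theta w\le y+1.42$, and define
\[
\omega:=\frac{z^2}{e^z-1-z},\qquad u:=\frac{\theta\xi}\beta\in(0,1),\qquad\zeta:=\frac u{1-u}=\frac{yz}{(1+y)\omega}.
\]
Since $1/(j+2)!\le(j+1)/(2\cdot6^j)$ for all $j\ge0$, comparing power series gives
\begin{equation}\label{omega}
\omega\ge2(1-z/6)^2\quad\text{for }z<6,\qquad\text{and so}\qquad\omega\ge\frac32-\frac z3\quad\text{for all }z>0.
\end{equation}
In particular $\omega\ge1.02-y/3$, and
\[
\frac1\xi=1+\frac{y+\omega(1+1/y)}{\beta w}\ge1+\frac{0.686+2y/3+1.02/y}{1.42}\ge2.64.
\]
Thus $1-v/g\le\xi\le0.379$. As $-\log(1-x)\le1.26x$ on $[0,0.379]$, we get $g\log(g/v)\le1.26\,(g-v)_+$. Next, maximizing over $g$,
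\[
g-v=\frac\beta{\theta^2}\big(\theta g-(1-u)(e^{\theta g}-1)\big)\le\frac\beta{\theta^2}M(\zeta),\qquad M(\zeta):=\log(1+\zeta)-\frac\zeta{1+\zeta}.
\]
It remains to prove that $z^2y/M(\zeta)\ge12.3$.

Suppose that $z\le3$. Comparing derivatives shows that $M(\zeta)\le3\zeta^2/(6+8\zeta)$. With $(1+y)^2\ge4y$, $1+y\ge z-0.42$ and (\ref{omega}), this gives
\[
\frac{z^2y}{M(\zeta)}\ge\frac{2(1+y)^2}y\,\omega^2+\frac83(1+y)z\omega\ge2\Big(1-\frac z6\Big)^2\big(16-6.46z+3.11z^2\big).
\]
The derivative of the right side has the sign of $-70.76+56.7z-12.44z^2$, which is negative. Its value at $z=3$ is $12.305$.

Suppose that $z\ge3$. Since $M$ is increasing and $\zeta\le z/\omega$,
\[
M(\zeta)\le\log\frac{e^z-1}z-1+\frac z{e^z-1}\le z-1.94.
\]
The function $z^2(z-1.42)-13(z-1.94)$ is positive at $3$ and increasing on $[3,\infty)$. Hence $z^2y/M(\zeta)\ge13$.\hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:main}.}\\
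Suppose that the one-sided bound fails. By Lemma \ref{lem:rep}, Proposition \ref{prop:extremal} applies, and we work with the configuration that it provides. Take $\beta=1+\eta$, so that $\bar t+\beta=2$ and $\beta\bar t=1-\eta^2$. Since $s<2\varepsilon$, we have $a\ge fs$, that is, $a\ge r\|w\|_2^2$ with $r:=f/(1-f)>2/3$. Proposition \ref{prop:tilt} gives
\begin{equation}\label{final}
0<\log V+\varepsilon\le-\E_*[\log J]-\sum_i\Big(\frac{w_i^2}2-\kappa(\bar t,w_i)+\frac{r\eta^2w_i^2}2\Big).
\end{equation}

\noindent\textbf{Step 1: the Jacobian term.} By concavity of the logarithm,
\[
-\log J\le\frac1G\sum_{i\in A}g_i\log\frac{g_i}{v_i}.
\]
Lemma \ref{lem:loss} applies because $\beta w_i\le\mu^2\le1.42$. As $T/G=B/\varepsilon$, we obtain
\[
-\E_*[\log J]\le\frac{1.26\,\beta}{12.3\,\varepsilon}\sum_iw_i^3\,\E_*[B\ind_{\{i\in A\}}]=\frac{1.26\,\beta\gamma}{12.3\,\varepsilon}\sum_iw_i^4\le0.0343\,\mu\sum_iw_i^4.
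\]

\noindent\textbf{Step 2: the slack.} For a scalar $w>0$, let $\tau:=\tanh w$. We have
\[
\kappa(\bar t,w)=\eta w+\log(\cosh w-\eta\sinh w)\le\log\cosh w+\eta(w-\tau)-\eta^2\tau^2/2.
\]
Minimizing over $\eta$, the corresponding summand in (\ref{final}) is at least
\[
\frac{w^2}2-\log\cosh w-\frac{(w-\tau)^2}{2(\tau^2+rw^2)}.
\]
Two consecutive convergents of the continued fraction of $\tanh$ give
\[
\frac{3w}{3+w^2}\le\tau\le\frac{w(15+w^2)}{15+6w^2}.
\]
The upper bound and Jensen's inequality yield
\[
\frac{w^2}2-\log\cosh w=\int_0^w(x-\tanh x)dx\ge\int_0^w\frac{x^3\,dx}{3+1.2x^2}\ge\frac{w^4}{12+3.2w^2}.
\]
The lower bound and $r\ge2/3$ yield
\[
\frac{(w-\tau)^2}{2(\tau^2+rw^2)}\le\frac{w^4}{18+2r(3+w^2)^2}\le\frac{(1-f)w^4}{18+4.8w^2}.
\]
So the $i$-th summand in (\ref{final}) is at least $(1+2f)w_i^4/(36+9.6\mu^2)$.\\

\noindent\textbf{Step 3: conclusion.} By Steps 1 and 2, (\ref{final}) implies
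\[
\frac{1+2f}{36+9.6\mu^2}<0.0343\,\mu.
\]
If $f>0.42$ and $\mu=1.101$, the left side exceeds $0.0386$ and the right side is below $0.0378$. If $f>0.53$ and $\mu=1.19$, the left side exceeds $0.0415$ and the right side is below $0.0409$. Both cases are impossible, which proves the one-sided bound. The two-sided bound follows by a union bound, since $\log(2/\delta)\ge\log20$.\hfill$\Box$\\

\noindent\textbf{Proof of Corollary \ref{cor}.}\\
Conditionally on the covariates, we may write $\ind_{\{Y_i\le y\}}=\ind_{\{U_i\le F(y|X_i)\}}$ with independent uniform variables $U_i$. Let $D$ be the deviation of the $U_i$ with the weights $w$. Then
\[
\widehat F(y|x)\le\sum_iw_i\ind_{\{U_i\le\min(1,F(y|x)+b)\}}\le F(y|x)+b+D.
\]
In the same way, $\widehat F(y|x)\ge F(y|x)-b-D$. Theorem \ref{thm:main} concludes the proof.\hfill$\Box$

\end{document}
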